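# How many bits is a quantum link worth for computing a sum of sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ senders that observe correlated classical sources. Each has its own classical-quantum (CQ) link to a receiver, which must recover the sum of the sources with vanishing block error. No entanglement is shared. When the links are classical, only their capacities matter. We determine how much more a quantum link can be worth.

First, every scheme can be replaced by a classical source code whose total rate counts the capacity of each classical link once and that of each quantum link $L$ times. The factor $L$ is optimal for every $L\ge2$. It is approached with sources of full support and one noiseless quantum link, next to a much larger classical link.

Second, for two links of positive capacity, each having a capacity-achieving input of full support, source–channel separation is optimal for all sums if and only if the outputs of each link commute.

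Third, separation loses at most a factor of two in computation rate with two senders, whereas the loss is unbounded with three or more.

## I. Introduction

Suppose that $L$ parties observe the components of an independent and identically distributed (IID) source $(S_1,\dots,S_L)$. They transmit over a classical-quantum multiple access channel (CQ-MAC) to a receiver that wants only the sum $Z=S_1+\dots+S_L$. We ask which sources a given channel can serve.

The established approach has two modules. A classical source code turns the sources into messages, and a channel code delivers those messages or their sum. Körner and Marton [2] introduced linear source codes for this task, and Ahlswede and Han [3] combined them with unstructured codes. Linear channel codes for computation were developed in [4], and for the CQ-MAC in [5]. Sohail, Atif, Pradhan and Padakandla [1] joined the Ahlswede–Han source code to a quantum simultaneous decoder. The source module has since been improved by multi-letter constructions; see [6]. In all these schemes the source code is classical, and the receiver measures the quantum outputs only to decode messages.

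We determine what this architecture gives up on *product* CQ-MACs, where every sender has its own link. These channels isolate the quantum effect. A classical link can be simulated by a bit pipe of the same capacity [7], [8], so separation is optimal on every classical product channel. Our comparisons are with the best classical source code of any block length, although its rate region is not known in general.

The contributions are as follows.

1. **The exchange rate is exactly $L$** (Theorem 3). For a sum of $L$ sources, one unit of Holevo capacity can always be replaced by $L$ classical bits, distributed among the senders. No smaller constant suffices in the worst case.
2. **Noncommutativity breaks separation** (Theorem 2). Fix any two links of positive capacity. Suppose a capacity-achieving input of one of them uses two noncommuting states. Then some sum is computable over these links but not over any classical links of the same capacities. The states may be arbitrarily noisy or arbitrarily close to commuting.
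3. **Two senders differ from three** (Theorem 4). With two senders, the single-letter Ahlswede–Han code used in [1] attains at least half of the optimal computation rate on every product CQ-MAC. With three or more senders, no classical source code guarantees a constant fraction.

All the separations in these theorems hold for sources of full support. The sources have large alphabets, and we make no claim for binary sources.

Several quantum advantages are already known in nearby settings. Beigi and Gohari [9] separated quantum from classical auxiliary systems using a specially chosen ensemble, and [10] gives such separations on three letters. Our Theorem 1 applies to tensor powers of every noncommuting pair. Exponential savings are known for one-way relation and promise problems [11], [12], and asymptotic savings for zero-error computation with side information [13]. Entanglement among the senders gives gains of up to a factor of two for sums of independent data [14].

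We build on several earlier ideas. Our converse adapts the bound of Nair and Wang [15]. The source in Theorem 3 is a many-bit variant of the hidden matching problem, and its analysis by hypercontractivity follows [12]. Theorem 1 starts from Frenkel's formula [16], [17], which gives one pair of states an entropically equivalent classical pair; see also [18]. The bound for two senders uses conditionally independent copies as in [19], in the spirit of Aaronson's simulation of quantum messages [20].

## II. Preliminaries and Notation

**Notation:** We follow [21]. Logarithms are to base two, $h$ is the binary entropy function, $\Phi(x)\triangleq x\log x$, and $[n]\triangleq\{1,\dots,n\}$. The positive part of a number or a Hermitian matrix $G$ is $G_+$.

A *link* $W$ maps the letters $x$ of a finite alphabet to states $\rho_x$ on a finite-dimensional space. Its Holevo function and capacity are
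$$\chi_W(p)\triangleq H\Big(\sum_xp(x)\rho_x\Big)-\sum_xp(x)H(\rho_x),\qquad C(W)\triangleq\max_p\chi_W(p).$$
The link is *classical* if its outputs commute, and *quantum* otherwise. A product CQ-MAC consists of links $W_1,\dots,W_L$. We write $C_j\triangleq C(W_j)$ and assume $C_j>0$ throughout.

A *source* is a PMF $P$ of $(S_1,\dots,S_L)$ on $\mathbb F^L$, where $\mathbb F$ is a finite-dimensional vector space over a prime field. We put $Z\triangleq\sum_jS_j$.

**Definition 1.** A pair $(\underline b,\underline R)$ of nonnegative vectors is *feasible* for $P$ if there are codes of block length $n\to\infty$ with the following properties. Sender $j$, knowing only $S_j^n$, uses $W_j$ at most $nb_j$ times and sends at most $nR_j$ additional noiseless bits. The receiver, by a joint measurement, recovers $Z^n$ with error probability tending to zero.

The sum is *reconstructible* over the CQ-MAC if $(\underline 1,\underline 0)$ is feasible.

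**Definition 2.** The *classical region* $\mathscr R(P)$ is the closure of the set of $\underline R$ for which $(\underline 0,\underline R)$ is feasible. Let
$$R_\Sigma(P)\triangleq\min_{\underline R\in\mathscr R(P)}\sum_jR_j.$$
*Separation is optimal* for a CQ-MAC if $\underline C\in\mathscr R(P)$ for every $P$ whose sum is reconstructible over it.

Shared randomness does not enlarge $\mathscr R(P)$, because its best value can be fixed. We use the following known results.

* **(F1) Channel coding** [21]. Every rate below $C(W)$ is achievable with vanishing maximal error. Hence the sum is reconstructible if some feasible pair has $b_jC_j+R_j<C_j$ for all $j$.
* **(F2) Linear compression** [22], [23]. Let $(V,B)$ be a CQ state with $V$ in a finite vector space, and let $R>H(V|B)$. There are linear maps $\Lambda_n$, taking at most $2^{nR}$ values, such that $V^n$ is recoverable from $\Lambda_n(V^n)$ and $B^n$ with vanishing error. Linear maps suffice because they form a two-universal family.
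* **(F3) Channel simulation** [8], [24]. With shared randomness, a memoryless classical channel can be simulated, with vanishing total variation error, at any bit rate above its capacity. For an IID input, any rate above the mutual information suffices.
* **(F4) Frenkel's formula** [16], [17, Corollary 2.3]. For states $\rho,\tau$,
$$D(\rho\|\tau)=\log e\int_1^\infty\Big(\frac{\operatorname{Tr}(\rho-\gamma\tau)_+}{\gamma}+\frac{\operatorname{Tr}(\tau-\gamma\rho)_+}{\gamma^2}\Big)d\gamma .$$
The same formula holds for probability measures [25].
* **(F5) Hypercontractivity** [26]. For real $f$ on $\mathbb F_2^d$ with the uniform measure, and $0\le\varrho\le1$, we have $\sum_{S\subseteq[d]}\varrho^{|S|}\hat f(S)^2\le\|f\|_{1+\varrho}^2$.

Three propositions, proved in the Appendix, serve all our constructions. The first is an Ahlswede–Han code whose first layer is left at the receiver as a quantum state.

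**Proposition 1.** *Let sender 1 map $S_1$ to an input of $W_1^{\otimes N}$, with output $B$, and let $T$ be a function of $S_2$. Then $((N,0,\dots,0),\underline R)$ is feasible whenever*
$$R_j>H(Z|T,B)+\mathbb 1_{\{j=2\}}H(T|B)\qquad\text{for all }j\in[L].$$

The second lets us pass to sources of full support.

**Proposition 2.** *Let $P_\delta\triangleq(1-\delta)P+\delta\cdot\mathrm{Unif}(\mathbb F^L)$ for $0<\delta<1$.*

*(a) $\mathscr R(P_\delta)\subseteq(1-\delta)\mathscr R(P)$.*

*(b) If $(\underline b,\underline R)$ is feasible for $P$ and $\eta>0$, then $(\underline b,\underline R+\eta\underline 1)$ is feasible for $P_\delta$ for all sufficiently small $\delta$.*

The third is a converse for the following class of sources.

**Definition 3.** Let $(X,A,T)$ be jointly distributed vectors over a prime field, with $X$ and $A$ in the same space, and put $V\triangleq X+A$. Let $E_3,\dots,E_L$ be IID uniform on that space and independent of $(X,A,T)$. The source *generated by* $(X,A,T)$ is
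$$S_1=(X,0),\qquad S_2=\Big(A-\sum_{j\ge3}E_j,\;T\Big),\qquad S_j=(E_j,0)\quad(j\ge3).$$
Its sum is $Z=(V,T)$. For $\lambda\ge1$, let
$$\Delta(\lambda)\triangleq\sup_U\big[\lambda I(U;V|T)-I(U;A|T)\big],$$
where $U$ ranges over finite classical variables such that $U-X-(A,T)$ is a Markov chain.

**Proposition 3.** *The source generated by $(X,A,T)$ satisfies*
$$R_\Sigma(P)\ge H(T)+H(V|A,T)+(L-1)H(V|T)-\Delta(L-1).\tag{1}$$
*If $L\ge3$, then for all $\underline R\in\mathscr R(P)$ and $\lambda\ge1$,*
$$R_1+\lambda R_3\ge\lambda H(V|T)-\Delta(\lambda).\tag{2}$$

## III. Main Results

### A. Holevo functions of tensor powers

We begin with a statement about states alone, on which Theorem 2 rests.

**Theorem 1.** *Let $W$ have two inputs $\pm1$ with noncommuting outputs $\rho_{\pm1}$. For all sufficiently large $N$, no classical channel on $\{\pm1\}^N$, with any output alphabet, has mutual information equal to $\chi_{W^{\otimes N}}(p)$ for every input PMF $p$.*

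*Proof.* See Section IV, which also gives an explicit threshold for $N$.

### B. Links for which separation is optimal

**Theorem 2.** *Let $L=2$.*

*(a) If both links are classical, separation is optimal.*

*(b) Suppose a capacity-achieving input PMF of $W_1$ gives positive probability to two letters with noncommuting outputs. Let $W_2$ be any link of positive capacity. Then, for every sufficiently large prime $q$, there is a source $P$ of full support on $\mathbb F_q\times\mathbb F_q$ whose sum is reconstructible, although*
$$R_\Sigma(P)>C_1+C_2.$$

*Consequently, if each link has a capacity-achieving PMF of full support, separation is optimal if and only if both links are classical.*

*Proof.* See Section V.

Part (a) is the known classical statement, included to complete the equivalence. It shows that the sum in (b) is not reconstructible over any classical links of capacities $C_1,C_2$. The support condition holds automatically for links with two inputs.

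### C. The value of a quantum link

**Theorem 3.** *Let $L\ge2$.*

*(a) Let $\mathcal Q\subseteq[L]$ index the quantum links. If the sum of $P$ is reconstructible, then*
$$R_\Sigma(P)\le\sum_{j\notin\mathcal Q}C_j+L\sum_{j\in\mathcal Q}C_j.$$

*(b) The constant $L$ is optimal. For every $\epsilon>0$ there are a pure-state link $W_1$ whose output consists of $C_1$ qubits, noiseless classical links $W_2,\dots,W_L$, and a source $P$ of full support over an $\mathbb F_2$-vector space, such that the sum is reconstructible and*
$$R_\Sigma(P)\ge\sum_{j\ge2}C_j+(L-\epsilon)C_1.$$

*Proof.* See Section VI.

**Remark 1.** In (b), $C_2$ is exponentially larger than $C_1$. The theorem determines the number of bits needed to replace a qubit. It does not say that the ratio of total rates approaches $L$.

We next keep the links fixed and ask by what factor a separated scheme must slow down. If $K\underline C\in\mathscr R(P)$, a separated scheme computes at any rate below $1/K$ sums per channel use.

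**Theorem 4.**

*(a) Let $L=2$. If the sum of $P$ is reconstructible, then $(2C_1,2C_2)\in\mathscr R(P)$. Time sharing between two single-letter Ahlswede–Han codes suffices.*

*(b) Let $L\ge3$. For every $K\ge1$ there are a product CQ-MAC with one quantum link and a source $P$ of full support such that the sum is reconstructible and $K\underline C\notin\mathscr R(P)$.*

*Proof.* See Section VII.

**Remark 2.** We do not know whether the constant in Theorem 4(a) is optimal. By Theorem 2, it cannot be replaced by one.

### D. Examples

**Example 1.** The example in [1] uses two qubit states with Bloch vectors $(0,-0.091,\pm0.909(1-2\eta))$. They do not commute for any $\eta\in[0,1/2)$. Used as a point-to-point link, they therefore break separation at every such noise level, by Theorem 2. The same holds for the coherent states $|\alpha\rangle,|-\alpha\rangle$ at every $\alpha\ne0$.

**Example 2.** The mechanism behind Theorem 2 is visible over $\mathbb F_7$. Let $S_1$ be uniform on $\{1,2,4\}$, and let $S_2=GS_1$, where $G$ is independent and uniform on $\{1,4,6\}$. Put $T=S_2$ if $S_2\in\{1,2,4\}$, and $T=0$ otherwise.

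With probability $1/3$ we have $T=0$, and then $Z=0$. Otherwise $T$ names a pair containing $S_1$, and $Z$ identifies both $T$ and $S_1$. Up to relabelling, this is the source generated by $X=S_1$, $A=-X\mathbb 1_{\{T=0\}}$ and $T$.

Let $\zeta(a,b)\triangleq(a+b)h(a/(a+b))$. This function is concave in $b$ and vanishes at $b=0$, so it is subadditive in $b$. For a PMF $p$ on three letters,
$$H(p)=\zeta(p_1,p_2+p_3)+\zeta(p_2,p_3)\le\sum_{i<j}\zeta(p_i,p_j).$$
Thus every classical $U$ has $H(X|U)\le2H(X|U,T,T\ne0)$, which gives $\Delta(1)\le\frac23-\frac13\log3$. Also $H(T)=\frac53\log3-\frac23$ and $H(V|A,T)=H(V|T)=\frac23$. By (1), $R_\Sigma\ge\log9$. Slepian–Wolf coding attains this value, so $R_\Sigma=\log9\approx3.170$.

Now let sender 1 send $X$ as one of three qubit states with pairwise inner products $-1/2$. Then $H(T|B)+2H(Z|T,B)=\frac{13}6\log3-\frac43$. By Proposition 1, one qubit and any total bit rate above this value suffice. The combined rate approaches $\frac{13}6\log3-\frac13\approx3.101$.

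## IV. Proof of Theorem 1

Write $\rho_x=\sigma+x\Theta$ for $x=\pm1$, and restrict to the support of $\sigma$. Then $\sigma$ is invertible and $[\sigma,\Theta]\ne0$. Let $\mathcal E$ be the finite set of real $s$ for which $\Theta-s\sigma$ is singular.

**An associated measure:** Let $G$ be Hermitian and $\tau$ an invertible state. The function $s\mapsto\operatorname{Tr}(G-s\tau)_+$ is convex. It vanishes for large $s$ and equals $\operatorname{Tr}G-s$ for large negative $s$. Its second derivative is therefore a compactly supported probability measure $\nu_{G,\tau}$ with mean $\operatorname{Tr}G$, and
$$\operatorname{Tr}(aG+b\tau)_+=\int(au+b)_+\,d\nu_{G,\tau}(u)\qquad(a,b\in\mathbb R).\tag{3}$$
For $a>0$ this is the definition. For $a<0$ it follows from $y_+-(-y)_+=y$. If $\operatorname{Tr}G=0$, then (3) and (F4) give, for small $|t|$,
$$D(\tau+tG\|\tau)=\int\Phi(1+tu)\,d\nu_{G,\tau}(u).\tag{4}$$

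We claim that
$$m\triangleq\nu_{\Theta,\sigma}(\mathbb R\setminus\mathcal E)>0.$$
Otherwise
$$\psi(s)\triangleq\operatorname{Tr}(\Theta-s\sigma)_+=\max_{0\le\Pi\le I}\operatorname{Tr}\Pi(\Theta-s\sigma)$$
is affine on each component of $\mathbb R\setminus\mathcal E$. For $s\notin\mathcal E$ the unique maximizer is the positive spectral projector $\Pi_s$ of $\Theta-s\sigma$. The affine function $s'\mapsto\operatorname{Tr}\Pi_s(\Theta-s'\sigma)$ lies below $\psi$ and touches it at $s$, so it equals $\psi$ on that component. By uniqueness, $\Pi_s$ is constant there. It thus commutes with $\Theta-s'\sigma$ for two values of $s'$, and hence with both $\Theta$ and $\sigma$.

It follows that $\Pi_s$ is the spectral projector of $\Xi\triangleq\sigma^{-1/2}\Theta\sigma^{-1/2}$ for the interval $(s,\infty)$. All these projectors commute with $\sigma$. So $\Xi$, and therefore $\Theta$, commutes with $\sigma$. This contradiction proves the claim.

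We prove the theorem for every $N>1/m$. Suppose that a classical channel has the mutual information function $\chi_{W^{\otimes N}}$. Let $X=(X_1,\dots,X_N)$ be its input, uniformly distributed, and let $U$ be its output. Put $\tau=\sigma^{\otimes N}$ and $\rho_x=\bigotimes_i\rho_{x_i}$.

**Laws of posterior means:** For a real function $\varphi$ on $\{\pm1\}^N$, let
$$\xi_\varphi\triangleq\mathbb E[\varphi(X)|U],\qquad G_\varphi\triangleq2^{-N}\sum_x\varphi(x)\rho_x.$$
We claim that
$$\xi_\varphi\text{ has law }\nu_{G_\varphi,\tau}.\tag{5}$$
Adding a constant to $\varphi$ translates both laws equally, so assume that $\varphi$ has mean zero. At the input PMF $2^{-N}(1+t\varphi)$, the Holevo function is an affine function of $t$ minus $D(\tau+tG_\varphi\|\tau)$. The classical mutual information is an affine function of $t$ minus $\mathbb E\Phi(1+t\xi_\varphi)$.

Both subtracted terms are $O(t^2)$, so they are equal for small $t$. Compare Taylor coefficients using (4). The two laws in (5) have the same moments of every order at least two, and both have mean zero. They have compact support, so they coincide.

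**Conditional independence:** Let $\chi_0$ be the Holevo information of $W$ at the uniform input. The assumed equality, at the uniform PMFs on the cube and on its half cubes, gives
$$I(X;U)=N\chi_0,\qquad I(X;U|X_i)=(N-1)\chi_0.$$
Therefore $I(X;U)=\sum_iI(X_i;U)$, or equivalently $H(X|U)=\sum_iH(X_i|U)$. So the $X_i$ are independent given $U$.

Put $a_i\triangleq\mathbb E[X_i|U]$. Tensoring with a state does not change the trace of a positive part, so (5) shows that $a_i$ has law $\nu_{\Theta,\sigma}$. In particular,
$$\Pr(a_i\notin\mathcal E)=m.\tag{6}$$

**Exclusion of pairs:** Fix $i\ne j$, and apply (5) to $\varphi(x)=(x_i-s)(x_j-t)$. Conditional independence gives $\xi_\varphi=(a_i-s)(a_j-t)$. Hence, for all real $s,t,\epsilon$,
$$\mathbb E\big((a_i-s)(a_j-t)-\epsilon\big)_+=\operatorname{Tr}\big((\Theta-s\sigma)\otimes(\Theta-t\sigma)-\epsilon\,\sigma\otimes\sigma\big)_+.\tag{7}$$

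Let $\mathcal I,\mathcal J$ be compact intervals disjoint from $\mathcal E$. For $(s,t)\in\mathcal I\times\mathcal J$ and uniformly small $|\epsilon|$, the matrix in (7) is invertible. The right side is then smooth in $(s,t,\epsilon)$. Taking its symmetric second difference at $\epsilon=0$ yields a constant $c$ such that
$$\mathbb E\big(\epsilon-|(a_i-s)(a_j-t)|\big)_+\le c\,\epsilon^2\tag{8}$$
on $\mathcal I\times\mathcal J$, for all small $\epsilon>0$. On the other hand, for $\epsilon<2\delta^2$,
$$\iint_{[-\delta,\delta]^2}(\epsilon-|uv|)_+\,du\,dv\ge\frac\epsilon2\,\mathrm{area}\Big\{(u,v)\in[-\delta,\delta]^2:|uv|\le\frac\epsilon2\Big\}\ge\epsilon^2\ln\frac{2\delta^2}\epsilon.$$

Integrate (8) over $\mathcal I\times\mathcal J$. The probability that $(a_i,a_j)$ lies in this rectangle, at distance at least $\delta$ from its boundary, is then at most $c|\mathcal I||\mathcal J|/\ln(2\delta^2/\epsilon)$. Letting $\epsilon\to0$ shows that it is zero. Countably many such inner rectangles cover $(\mathbb R\setminus\mathcal E)^2$, so
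$$\Pr(a_i\notin\mathcal E,\ a_j\notin\mathcal E)=0.$$
The $N$ events in (6) are thus pairwise disjoint up to null sets. This forces $Nm\le1$, a contradiction. ∎

## V. Proof of Theorem 2

Part (a) follows by simulating both links using (F3). For (b), we turn Theorem 1 into a linear inequality, realize that inequality by a source, and match the source to the given capacities.

**A separating functional:** Let $p^*$ be the capacity-achieving PMF in the hypothesis. Choose $N$ by Theorem 1 for the two noncommuting letters. Let $\mathcal A$ be the set of words of length $N$ in those letters, and let $\chi$ be the Holevo function of $W_1^{\otimes N}$ on $\mathcal A$.

Describe the output of a classical channel on $\mathcal A$ by its vector $v$ of likelihood ratios, relative to the output law under a uniform input. The channel then corresponds to a probability measure $\mu$ on the compact set $\{v\ge0:\sum_av_a=|\mathcal A|\}$, with $\int v_a\,d\mu=1$ for every $a$. Every such measure defines a channel. Its mutual information is
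$$F_\mu(p)=\int\Big[\sum_ap(a)\Phi(v_a)-\Phi\Big(\sum_ap(a)v_a\Big)\Big]d\mu(v).$$
The functions $F_\mu$ form a convex set, which is compact under pointwise convergence. By Theorem 1 it does not contain $\chi$. The Hahn–Banach theorem gives finitely many PMFs $p_i$ on $\mathcal A$ and nonzero reals $c_i$ such that
$$\sum_ic_i\chi(p_i)>\sup_\mu\sum_ic_iF_\mu(p_i).\tag{9}$$
Scale the $c_i$ so that $\sum_i|c_i|p_i\le(p^*)^{\otimes N}$ pointwise.

**Construction of the source:** Let $X\sim(p^*)^{\otimes N}$. Define $T$ by $\Pr(T=i,X=x)=|c_i|p_i(x)$, and on the remaining probability mass let $T$ take new values that identify $X$. Call a value $i$ with $c_i>0$ *on*, and every other value of $T$ *off*. Label the values of $X$ and $T$ by elements of a prime field, and set
$$(A,V)=(0,X)\ \text{ if }T\text{ is on},\qquad(A,V)=(-X,0)\ \text{ if }T\text{ is off}.$$
Thus sender 2 either lets $X$ pass or cancels it. Note that $H(V|A,T)=H(V|T)$.

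Let $B$ be the output of $W_1^{\otimes N}$ on input $X$, so that $I(X;B)=NC_1$. The left side of (9) equals $I(B;V|T)-I(B;A|T)$. For a classical $U$, the corresponding difference is $\sum_ic_iF_\mu(p_i)$, where $\mu$ describes the channel to $U$ restricted to $\mathcal A$. Therefore
$$g\triangleq I(B;V|T)-I(B;A|T)-\Delta(1)>0.$$

Put $r_1\triangleq H(V|T,B)$ and $r_2\triangleq H(T|B)+H(V|T,B)$, the bit rates in Proposition 1. We have
$$I(X;B)+H(T|B)=H(T)+I(X;B|T)=H(T)+I(B;V|T)+I(B;A|T).$$
Adding $2H(V|T,B)$ gives
$$NC_1+r_1+r_2=\Gamma-g,\qquad\Gamma\triangleq H(T)+2H(V|T)-\Delta(1).\tag{10}$$
Here $\Gamma$ is the classical lower bound (1).

**Matching the capacities:** Form a new triple as follows. With probability $\theta$ the symbol is *active*, and $(X,A,T)$ is as above. Otherwise $X=K_1$, $T=K_2$ and $A=0$, where $K_1,K_2$ are independent and take values not used before. Both senders can tell which symbols are active.

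For small $\theta>0$, we can choose the laws of $K_1,K_2$ so that
$$\begin{aligned}h(\theta)+\theta(NC_1+r_1)+(1-\theta)H(K_1)&=C_1-\theta g/4,\\ \theta r_2+(1-\theta)H(K_2)&=C_2-\theta g/4.\end{aligned}\tag{11}$$
Let $P'$ be the source generated by the new triple, and mark its quantities with primes. Then
$$\begin{aligned}H(T')&=h(\theta)+\theta H(T)+(1-\theta)H(K_2),\\ H(V'|A',T')=H(V'|T')&=\theta H(V|T)+(1-\theta)H(K_1),\\ \Delta'(1)&\le\theta\Delta(1)+(1-\theta)H(K_1).\end{aligned}$$
By (1), (10) and (11),
$$R_\Sigma(P')\ge h(\theta)+\theta\Gamma+(1-\theta)\big(H(K_1)+H(K_2)\big)=C_1+C_2+\theta g/2.\tag{12}$$

**Encoding and decoding:** Sender 1 describes the active positions at rate approaching $h(\theta)$, and each sender $j$ compresses its sequence of $K_j$. They apply Proposition 1 to the first $\lfloor(\theta-\eta)n\rfloor$ active symbols. With probability tending to one, these exist and at most $3\eta n$ active symbols remain. The remaining ones are sent uncompressed. By (11), for small $\eta$ this gives a feasible pair with $b_jC_j+R_j<C_j$ for $j=1,2$.

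**Prime field and full support:** Label the values of $X'$ and of $T'$ by integers in $[M]$, for some $M$. For any prime $q>2M^2+M$, set
$$S_1=X',\qquad S_2=A'+2MT'\qquad\text{in }\mathbb F_q.$$
Then $S_1$, $S_2$ and $S_1+S_2$ are one-to-one relabellings of $X'$, $(A',T')$ and $(V',T')$. Feasibility and (12) are therefore unchanged. Finally, mix this source with the uniform PMF on $\mathbb F_q^2$. For a small mixing weight, Proposition 2 preserves both strict inequalities, and (F1) gives reconstructibility. ∎

## VI. Proof of Theorem 3

**Upper bound:** Put $C_{\mathcal Q}\triangleq\sum_{j\in\mathcal Q}C_j$, and take a reliable code of block length $n$. Let $Y$ collect the outputs of the classical links and $B$ those of the quantum links. Fano's inequality and the Holevo bound give
$$H(Z^n|Y)=H(Z^n|Y,B)+I(Z^n;B|Y)\le o(n)+I(S_1^n\cdots S_L^n;B)\le nC_{\mathcal Q}+o(n).$$
Treat blocks as letters, and simulate the classical links by (F3). The receiver then holds IID copies of $Y$, up to vanishing error. Every sender also applies to its source the same linear map, chosen by (F2) for $(Z^n,Y)$. The receiver adds the results and recovers the sums. Letting $n\to\infty$ shows that
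$$R_j=C_{\mathcal Q}+C_j\mathbb 1_{\{j\notin\mathcal Q\}},\qquad j\in[L],$$
is a point of $\mathscr R(P)$. This proves (a).

**Construction of the source:** Let $k$ be a large power of two, $r\triangleq k^4$, and $d\triangleq r2^k$. Give each coordinate $i\in[d]$ an independent uniform label $(\beta_i,u_i)\in[r]\times\mathbb F_2^k$. Let $\pi$ be the list of labels. It determines two subspaces of $\mathbb F_2^d$:
$$\mathcal K\triangleq\{(s_{\beta_i})_{i\in[d]}:s\in\mathbb F_2^r\},\qquad\mathcal V\triangleq\{(\langle u_i,z\rangle)_{i\in[d]}:z\in\mathbb F_2^k\}.$$
Given $\pi$, let $X$ be uniform on $\mathbb F_2^d$, and let $V$ be independent of $X$ and uniform on $\mathcal V$. Put
$$A\triangleq X+V,\qquad T\triangleq(\pi,\;A+\mathcal K),$$
with $T$ written as a binary vector. Let $P$ be the source generated by $(X,A,T)$. Given $\pi$, the variables $A$ and $V$ are independent, so
$$H(V|A,T)=H(V|T)=\mathbb E\dim\mathcal V\le k.$$

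**Encoding and decoding:** Sender 1 sends the state
$$|\psi_X\rangle\triangleq d^{-1/2}\sum_i(-1)^{X_i}|i\rangle$$
in a system $B$. Given $T$, the vector $X$ is uniform on a coset of $\mathcal K+\mathcal V$. Averaging over this coset removes the matrix entry $(i,i')$ unless the two labels agree. The conditional state is thus a direct sum of rank-one blocks, whose weights are the empirical frequencies of the labels.

The expected sum of the squared frequencies is at most $1/d+1/(r2^k)=2/d$. Entropy is at least collision entropy, so Jensen's inequality gives $H(B|T)\ge\log d-1$. Given $(T,V)$, the vector $X$ is uniform on a coset of $\mathcal K$, and the conditional state has rank at most $r$. Hence $I(V;B|T)\ge k-1$, and
$$H(V|T)\ge k-1,\qquad H(V|T,B)\le1.\tag{13}$$

Let $W_1$ be the link $x\mapsto|\psi_x\rangle$ together with two noiseless bits. Uniform inputs give the maximally mixed state, so
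$$C_1=\log d+2=k+4\log k+2,$$
which is the number of output qubits. Let the other links be noiseless and classical, with $C_2=\lceil H(T)\rceil+2$ and $C_j=2$ for $j\ge3$. By (13) and Propositions 1 and 2(b), the sum of $P_\delta$ is reconstructible for all small $\delta$.

**Classical rate:** About $k$ qubits thus reveal almost all of $V$ to a receiver that knows $T$. The next proposition says that a classical description can do so only at a much higher cost.

**Proposition 4.** *For this source and every fixed $\lambda\ge1$, $\Delta(\lambda)\le2\log k+O_\lambda(1)$ as $k\to\infty$.*

*Proof.* See Appendix D.

By (1), (13) and Proposition 4,
$$R_\Sigma(P)\ge H(T)+L(k-1)-2\log k-O_L(1).$$
Choose $\delta$ small enough that also $\delta R_\Sigma(P)\le1$. Proposition 2(a) gives
$$R_\Sigma(P_\delta)-\sum_{j\ge2}C_j\ge Lk-2\log k-O_L(1).$$
For large $k$ this is at least $(L-\epsilon)C_1$, which proves (b). ∎

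## VII. Proof of Theorem 4

**Two senders:** By symmetry, assume $C_1\ge C_2$. Let $Z_1,Z_2,\dots$ be conditionally independent given $S_1$, each drawn according to $P_{Z|S_1}$. Put
$$g_j\triangleq H(Z_1,\dots,Z_j),\qquad g_0\triangleq0,\qquad d_j\triangleq g_j-g_{j-1}.$$

Let $B_1,B_2$ be the outputs of a reliable code of block length $n$. Then
$$H(Z^n|B_1)\le I(Z^n;B_2|B_1)+o(n)\le nC_2+o(n).$$
Generate the sequences $Z_1^n,\dots,Z_j^n$ from $S_1^n$, independently of the channel. Each pair $(Z_i^n,B_1)$ is in the same state as $(Z^n,B_1)$. Therefore
$$ng_j\le I(S_1^n;B_1)+\sum_{i\le j}H(Z_i^n|B_1)\le nC_1+jnC_2+o(n),$$
and so
$$g_j\le C_1+jC_2\qquad\text{for all }j.\tag{14}$$

Use the Ahlswede–Han code with the single auxiliary $U=(Z_1,\dots,Z_{j-1})$. Sender 1 describes $U$ by (F3), at rate $I(U;S_1)\le g_{j-1}$. Both senders then apply the same linear map from (F2), at rate $H(Z|U)=d_j$. Hence $(g_j,d_j)\in\mathscr R(P)$ for every $j\ge1$.

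By (14), there is a smallest $j$ with $d_j\le2C_2$. If $j=1$, the point $(g_1,d_1)=(d_1,d_1)$ proves the claim. Otherwise $d_i>2C_2$ for all $i<j$. Time-share between the points with indices $j-1$ and $j$, giving the latter the weight $\theta\in(0,1]$ defined by
$$\theta(d_{j-1}-d_j)=d_{j-1}-2C_2.$$
The resulting rates are $R_1=g_{j-1}+\theta d_j$ and $R_2=2C_2$. Applying (14) at both indices gives
$$C_1\ge g_{j-1}-(j-1)C_2+(d_j-C_2)_+.$$
Moreover,
$$g_{j-1}-2(j-1)C_2\ge d_{j-1}-2C_2=\theta(d_{j-1}-d_j)\ge\theta(2C_2-d_j).$$
Combining the last two displays,
$$2C_1-R_1\ge2\theta(C_2-d_j)+2(d_j-C_2)_+\ge0.$$
This proves (a).

**Three or more senders:** Use the links and the source $P_\delta$ of Section VI, with $\delta\le1/2$. If $K\underline C\in\mathscr R(P_\delta)$, then $2K\underline C\in\mathscr R(P)$ by Proposition 2(a). Take $\lambda=2K+1$ in (2), and use (13) and Proposition 4. We obtain
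$$2K(k+4\log k+2+2\lambda)\ge(2K+1)(k-1)-2\log k-O_K(1).$$
This is false for large $k$, which proves (b). ∎

## Appendix: Proof of Propositions

### A. Proof of Proposition 1

Sender 1 transmits the channel word for each source symbol without further coding, so the receiver holds $B^n$. Sender 2 compresses $T^n$ by (F2), at a rate just above $H(T|B)$. Every sender $j$ also sends $\Lambda_n(S_j^n)$, where $\Lambda_n$ is given by (F2) for $Z$ with side information $(T,B)$.

The receiver first decodes $T^n$. This succeeds with probability tending to one. By the gentle measurement lemma [21], it changes the joint state of the sources and $B^n$ by $o(1)$ in trace norm. The receiver then computes $\sum_j\Lambda_n(S_j^n)=\Lambda_n(Z^n)$ and decodes $Z^n$. ∎

### B. Proof of Proposition 2

(a) Take a code for $P_\delta$ of length $n'=\lceil n/(1-\delta-\eta)\rceil$. Using shared randomness, mark each position independently with probability $1-\delta$. Place $n$ symbols of the source $P$ in the first $n$ marked positions, which exist with probability tending to one. Fill the other marked positions with shared samples from $P$, and the unmarked positions with shared uniform samples.

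Up to vanishing error the block has law $P_\delta^{n'}$, so the code recovers the $n$ desired sums. Letting $\eta\to0$ gives $\underline R/(1-\delta)\in\mathscr R(P)$ for every $\underline R\in\mathscr R(P_\delta)$.

(b) Let $B$ denote everything received in a code for $P$ of block length $\ell$, including the noiseless bits. By Fano's inequality, we can fix $\ell$ and a code with $H(Z^\ell|B)<\ell\eta/2$. For these fixed encoders the conditional entropy is continuous in the source PMF. The inequality therefore also holds for $P_\delta$ when $\delta$ is small.

Use the encoders on successive blocks. Every sender appends the value on its source of the same linear map, given by (F2) for $(Z^\ell,B)$. The receiver adds these values and decodes. The additional rate is less than $\eta$ per sender. ∎

### C. Proof of Proposition 3

Consider a reliable classical code, and let $M$ be the message of sender 1. We claim that
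$$\begin{aligned}nR_1&\ge I(M;T^n)+I(M;A^n|T^n)+nH(V|A,T)-o(n),\\ nR_2&\ge H(T^n|M)+H(V^n|M,T^n)-o(n),\\ nR_j&\ge H(V^n|M,T^n)-o(n)\qquad(j\ge3).\end{aligned}\tag{15}$$

For the first line, write $H(M)=I(M;A^n,T^n)+H(M|A^n,T^n)$. The masks $E_j^n$ are independent of $(X^n,A^n,T^n)$. Together with $A^n$ and $T^n$, they determine all the other messages. Fano's inequality thus gives $H(M|A^n,T^n)\ge nH(V|A,T)-o(n)$.

For $j\ge2$, give the receiver $M$ and all $S_i^n$ with $i\notin\{1,j\}$, and apply Fano's inequality to message $j$. When $j=2$, these sources are independent of $(M,Z^n)$. When $j\ge3$, they consist of $T^n$ and uniform vectors independent of $(X^n,A^n,T^n)$, because $E_j^n$ masks $A^n$. This proves (15).

Now put $U_i\triangleq(M,(T_l)_{l\ne i},V^{i-1},A_{i+1}^n)$. The source is memoryless, so $U_i-X_i-(A_i,T_i)$ is a Markov chain. Telescoping the quantities $H(V^i,A_{i+1}^n|M,T^n)$ yields
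$$I(M;V^n|T^n)-I(M;A^n|T^n)=\sum_i\big[I(U_i;V_i|T_i)-I(U_i;A_i|T_i)\big].$$
The chain rule also gives $I(M;V^n|T^n)\le\sum_iI(U_i;V_i|T_i)$. For $\lambda\ge1$, it follows that
$$\lambda I(M;V^n|T^n)-I(M;A^n|T^n)\le n\Delta(\lambda).\tag{16}$$

Adding all the bounds in (15) and using (16) with $\lambda=L-1$ gives (1). Adding the first bound to $\lambda$ times the bound for $j=3$, and dropping nonnegative terms, gives (2). ∎

### D. Proof of Proposition 4

Let $f$ be a probability density on $\mathbb F_2^d$ with respect to the uniform measure. Write $\operatorname{Ent}f\triangleq\mathbb E\Phi(f)$, and let $f_{\mathcal W}$ be the average of $f$ over the cosets of a subspace $\mathcal W$. Then
$$0\le\operatorname{Ent}f-\operatorname{Ent}f_{\mathcal W}\le\dim\mathcal W.$$
Define
$$\omega(f)\triangleq\mathbb E_\pi\operatorname{Ent}f_{\mathcal K},\qquad\alpha(f)\triangleq\mathbb E_\pi[\operatorname{Ent}f_{\mathcal K}-\operatorname{Ent}f_{\mathcal K+\mathcal V}],\qquad\gamma(f)\triangleq\mathbb E_\pi[\operatorname{Ent}f_{\mathcal V}-\operatorname{Ent}f_{\mathcal K+\mathcal V}].$$
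Since $\dim\mathcal V\le k$,
$$\alpha(f)\le\min\{k,\omega(f)\},\qquad\gamma(f)\ge\big(\operatorname{Ent}f-\omega(f)-k\big)_+.\tag{17}$$

Let $U$ be as in Definition 3, and let $f^u$ be the density of $X$ given $U=u$. The labels $\pi$ are independent of $(U,X)$. The quantities $I(U;T)$, $I(U;T,V)$ and $I(U;T,A)$ are therefore the averages of $\operatorname{Ent}f^U_{\mathcal K+\mathcal V}$, $\operatorname{Ent}f^U_{\mathcal K}$ and $\operatorname{Ent}f^U_{\mathcal V}$, respectively. Hence
$$I(U;V|T)=\mathbb E\,\alpha(f^U),\qquad I(U;A|T)=\mathbb E\,\gamma(f^U).\tag{18}$$

*1) A bound on $\omega$:* By Jensen's inequality,
$$\omega(f)\le\log\mathbb E_\pi\|f_{\mathcal K}\|_2^2=\log\mathbb E_\pi\langle f,f_{\mathcal K}\rangle.$$
A uniform element of $\mathcal K$ is $(s_{\beta_i})_i$ with $s$ uniform on $\mathbb F_2^r$. For fixed $s$ and random $\pi$, its coordinates are IID Bernoulli with parameter $|s|/r$. Put $\varrho\triangleq1-2|s|/r$. By (F5) and $\mathbb Ef=1$,
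$$\mathbb E_\pi\langle f,f_{\mathcal K}\rangle=\mathbb E_s\sum_S\varrho^{|S|}\hat f(S)^2\le\mathbb E_s\|f\|_{1+|\varrho|}^2\le\mathbb E_s\|f\|_\infty^{2|\varrho|/(1+|\varrho|)}.$$
Hoeffding's inequality gives $\Pr(|\varrho|>1/k)\le2e^{-k^2/2}$. Thus
$$\omega(f)\le\log\Big(\|f\|_\infty^{2/k}+2^{1-k^2/2}\|f\|_\infty\Big).\tag{19}$$

*2) Reduction to nearly flat densities:* Let $J$ be the smallest integer $j\ge0$ with $f^U(X)\le2^j$. Then $J\le d$, and $(U,J)$ is also an admissible auxiliary. Because $\sum_{j\ge0}(j+2)^{-2}<1$, we have $H(J)\le\mathbb E[2\log(J+2)]$.

Adjoining $J$ to $U$ does not decrease $I(U;V|T)$, and it increases $I(U;A|T)$ by at most $H(J)$. Let $f$ now be the density of $X$ given $(U,J)$. By (18),
$$\lambda I(U;V|T)-I(U;A|T)\le\mathbb E\big[\lambda\alpha(f)-\gamma(f)+2\log(J+2)\big].\tag{20}$$

*3) The level $J=0$:* If $p=\Pr(J=0|U=u)$, then $\alpha(f)\le\operatorname{Ent}f\le\log(1/p)$ on this level. Since $p\log(1/p)\le1$, the level contributes at most $\lambda+2$ to (20).

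*4) The levels $J\ge1$:* Put $w\triangleq\operatorname{Ent}f$. The nonzero values of $f$ exceed $2^{J-1}$ and differ by at most a factor of two. So $J\le w+1$ and $\|f\|_\infty\le2^{w+1}$. By (19),
$$\omega(f)\le1+\max\big\{2(w+1)/k,\;w+2-k^2/2\big\}.$$
Let $c\triangleq\lambda+4$, and take $k$ large in terms of $\lambda$.

If $w\le2ck$, then $\omega(f)\le4c+2$. By (17), the bracket in (20) is at most
$$\lambda(4c+2)+2\log(2ck+3).$$

If $w>2ck$, then $w-\omega(f)\ge ck$, so $\gamma(f)\ge(c-1)k$. Also $\alpha(f)\le k$ and $2\log(J+2)\le2\log(d+2)\le3k$. The bracket is then at most $\lambda k-(c-1)k+3k=0$.

The right side of (20) is therefore at most $2\log k+O_\lambda(1)$, uniformly in $U$. ∎
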